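\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\oo}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\dist}{dist}

\title{A spectral theorem for eigensets of bilinear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For bilinear control systems in $\R^d$ with compact convex control range, we study closed sets $D$, possibly unbounded, whose orbits satisfy $\oo_t(D)=e^{tr}D$. Every such system has an eigenset of each order $k=1,\dots,d$, that is, one containing a $k$-dimensional disc centered at the origin but no $k$-dimensional subspace. For completely reducible systems we obtain a triangular form: a finite flag of invariant cones, with an eigenset between consecutive cones, whose eigenvalues are the exponential scales of the orbit of the unit ball. There are at most $2^d-1$ scales, and at most $d$ if the system is accessible on the sphere. In the accessible case we also prove a Courant--Fischer formula and find all the eigenvalues of each order. Without complete reducibility there can be a continuum of scales.
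\end{abstract}

\section{Introduction}
Let $\Sigma$ be the control system
\begin{equation}\label{system}
\dot x=M(u)x,\qquad M(u)=A+\sum_{i=1}^m u_iB_i,
\end{equation}
where $A,B_1,\dots,B_m$ are real $d\times d$ matrices and the controls are the measurable functions with values in a nonempty compact convex set $U\subset\R^m$. Write $\oo_t(D)$ for the set of endpoints at time $t$ of the trajectories starting in $D$, and $\B$ for the closed unit ball. Viscovini \cite{Vi} proved that, if the induced system $\widehat\Sigma$ on the sphere is accessible, then for some $r$ the equation
\begin{equation}\label{eigen}
\oo_t(D)=e^{tr}D\qquad\text{for all }t\ge0
\end{equation}
has a nontrivial compact solution, called an eigenset. Its eigenvalue $r$ is the largest growth rate of the system.

Here we construct the rest of the spectrum. We admit closed unbounded solutions of \eqref{eigen}, symmetric and star shaped about the origin. Such a set has \emph{order $k$} if it contains a $k$-dimensional disc centered at $0$ but no $k$-dimensional subspace. Order $1$ is the compact case. We prove the following.

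\begin{enumerate}
\item Every system \eqref{system} has an eigenset of each order $k=1,\dots,d$ (Theorem \ref{thmGeneral}).

\item Suppose that $\Sigma$ is completely reducible, for instance irreducible. Then there are closed invariant cones
$$\{0\}=Z_0\subsetneq Z_1\subsetneq\dots\subsetneq Z_l=\R^d,\qquad l\le 2^d-1,$$
eigensets $D_j$ with eigenvalues $r_1\ge\dots\ge r_l$, and a constant $c$ such that
$$Z_{j-1}\subset D_j\subset Z_j\cap(Z_{j-1}+c\B),\qquad \oo_t(\B)\subset Z_{j-1}+ce^{tr_j}\B.$$
Moreover $e^{-tr}\oo_t(\B)$ converges to $Z_j$ whenever $r_{j+1}<r<r_j$ (Theorem \ref{thmFlag}).

\item If $\widehat\Sigma$ is accessible, the $r_j$ have positive multiplicities adding up to $d$, and so form a list $R_1\ge\dots\ge R_d$. The number $R_k$ is given both by a max--min and by a min--max formula, and it is the least eigenvalue of an eigenset of order $k$. The set of all eigenvalues of order $k$ is $\{R_k\}$ or $[R_k,\infty)$, and we determine which (Theorem \ref{thmAccessible}). As an application, the best decay rate achievable from an initial state takes at most $d$ values outside a closed null set (Corollary \ref{corDecay}).
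\end{enumerate}
The bound $2^d-1$ is attained. We also give a system in $\R^5$, not completely reducible, whose orbits have a continuum of exponential scales.

The top of the spectrum has a long history. For irreducible families of matrices it is described by the extremal norms of Barabanov \cite{Ba} (see also Wirth \cite{Wi}), and Barnsley and Vince \cite{BV} constructed compact eigensets in discrete time. Extremal functions for the slowest growth are known in the presence of an invariant convex cone \cite{GP,GLP} or of a dominated splitting \cite{BM}. We assume neither, although our function in Corollary \ref{corDecay} is only semicontinuous. For accessible systems, Colonius and Kliemann \cite[Chapter 7]{CK} showed that projective space contains at most $d$ control sets with nonempty interior, and attached an interval of Floquet exponents to each. In that case our numbers $R_k$ correspond to the upper ends of their intervals. What we add is that these numbers are eigenvalues in the exact sense of \eqref{eigen}, and that they govern the shape of the orbits. Finally, the joint spectrum of Breuillard and Sert \cite{BS} describes the singular values of individual products of matrices, whereas we study the union of all the corresponding ellipsoids. The two can behave differently: for a system that is controllable on ${\rm Sl}(2,\R)$, every second singular value is at most $1$, yet $R_2=R_1>0$.

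Several of our tools come from these works. Closing trajectories in bounded time, and passing from an invariant set to a nested intersection, are the methods of \cite{Vi}. Invariant control sets on flag manifolds were studied by San Martin \cite{SM}. Putting a long product in general position at bounded cost is an idea of Abels, Margulis and Soifer \cite{AMS} and of Benoist \cite{Be}. The use of the eigenspaces of an interior element of the system semigroup comes from \cite{CK}.

A single matrix shows why unbounded sets are needed. If $M={\rm diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1>\dots>\lambda_d$, then $e^{-t\lambda_k}e^{tM}\B$ converges to the slab
$$\R^{k-1}\times[-1,1]\times\{0\}^{d-k}.$$
This is an eigenset of order $k$, and it represents an eigenvector modulo an invariant subspace. An irreducible control system has no invariant subspace by which to divide. The nonconvex cones $Z_j$ take over that role, and the sets $D_j$ replace the slabs.

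Section \ref{prelim} contains the definitions and the facts we need about the system group. In Section \ref{secXi} we extend the growth function $\xi$ of \cite{Vi} from vectors to subspaces. Section \ref{secFlag} constructs the flag and its eigensets, Section \ref{secAcc} treats accessible systems, and Section \ref{secGeneral} treats arbitrary systems and gives the examples.

\section{Preliminaries}\label{prelim}
Let $\varphi(t,x,u)=\varphi_u^tx$ be the solution of \eqref{system}. For $t\ge0$ let $\cS_t$ be the set of all the matrices $\varphi_u^t$, and put $\cS_{\le T}=\bigcup_{0\le t\le T}\cS_t$ and $\cS=\bigcup_{t\ge0}\cS_t$. Then $\cS_{t+s}=\cS_t\cS_s$ and $\oo_t(D)=\cS_tD$. Since $U$ is compact and convex, $\cS_t$ and $\cS_{\le T}$ are compact subsets of ${\rm Gl}(d,\R)$; see \cite[Chapter 4]{CK}. With $L=\max_{u\in U}\|M(u)\|$ we have
\begin{equation}\label{L}
e^{-Lt}\|x\|\le\|\Phi x\|\le e^{Lt}\|x\|\qquad(\Phi\in\cS_t).
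\end{equation}
We abbreviate $\oo^r_t(D)=e^{-tr}\oo_t(D)$. A set is \emph{$r$-invariant} if $\oo_t^r(D)\subset D$ for all $t\ge0$, and \emph{invariant} if this holds with $r=0$.

Our star sets and cones are always symmetric. A nonempty set $D$ is a \emph{star set} if $[-1,1]D=D$, and a \emph{cone} if $\R D=D$. Cones need not be convex. A \emph{$k$-plane} is a linear subspace of dimension $k$.

\begin{definition}
The \emph{widths} of a star set $D$ are
\begin{align*}
w_k(D)&=\sup\{a\ge0;\ E\cap a\B\subset D\text{ for some $k$-plane }E\},\\
w^k(D)&=\inf\{a\ge0;\ F\cap D\subset a\B\text{ for some $(d-k+1)$-plane }F\}.
\end{align*}
\end{definition}

These are the Bernstein and Gelfand widths. We have $w_k\le w^k$, and for an ellipsoid both equal the $k$-th semi-axis. By compactness of the Grassmannian, a closed star set has $w_k=\infty$ exactly when it contains a $k$-plane. If $Z$ is a closed cone, every cone contained in $Z+c\B$ is contained in $Z$. Consequently
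\begin{equation}\label{finitewidth}
w_k(Z+c\B)<\infty\quad\text{if $Z$ contains no $k$-plane.}
\end{equation}

\begin{definition}
An \emph{eigenset} with \emph{eigenvalue} $r$ is a closed star set $D$ that satisfies \eqref{eigen} and is not a cone. It has \emph{order $k$} if $0<w_k(D)<\infty$.
\end{definition}

One eigenset can have several orders; this accounts for multiplicity. If $D$ is an eigenset in the sense of \cite{Vi}, then $[-1,1]D$ is an eigenset of order $1$.

Convergence of closed sets is in the sense of Kuratowski: $D_n\to D$ if $\dist(x,D_n)\to\dist(x,D)$ for every $x$. Every sequence of closed star sets has a subsequence converging to a closed star set. Because $\cS_t$ is compact in ${\rm Gl}(d,\R)$, the map $\oo_t^r$ preserves closed star sets and is continuous for this convergence.

\begin{lemma}\label{lemIntersection}
If $F$ is a closed $r$-invariant star set, then $D=\bigcap_{s\ge0}\oo_s^r(F)$ satisfies \eqref{eigen}.
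\end{lemma}
\begin{proof}
The sets $\oo^r_s(F)$ decrease with $s$, so they converge to $D$. Let $s\to\infty$ in $\oo^r_t(\oo^r_s(F))=\oo^r_{t+s}(F)$.
\end{proof}

Let $\mathfrak g$ be the Lie algebra generated by $M(U)$, and let $G\supset\cS$ be the connected Lie subgroup of ${\rm Gl}(d,\R)$ with Lie algebra $\mathfrak g$, with its Lie group topology. The right invariant system $\dot\Phi=M(u)\Phi$ satisfies the rank condition on $G$. Hence $\cS_{\le\epsilon}$ has nonempty interior in $G$ for every $\epsilon>0$ \cite{SJ}. For the rest of the paper we fix
$$g\in\intr\cS_{\le1}.$$

\begin{lemma}\label{lemJump}
Let $G$ act smoothly and transitively on a compact manifold $X$, endowed with a metric.
\begin{enumerate}
\item[(a)] There is $\delta\in(0,1)$ such that $q\in\cS_{\le1}p'$ whenever $p,p',q\in X$ satisfy $\dist(p,p')<\delta$ and $\dist(q,gp)<\delta$.
\item[(b)] Let $C\subset X$ be minimal among the nonempty closed sets with $\cS C\subset C$. Then $C$ has nonempty interior, $\cS_tC=C$ for all $t\ge0$, and there is $T_0$ such that $gC\subset\cS_{\le T_0}p$ for all $p\in C$.
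\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose a symmetric open neighborhood $N$ of the identity with $N^2gN^2\subset\cS_{\le1}$. Let $\delta$ be a Lebesgue number of the open cover $\{Np\}_{p\in X}$. Then $p\in N^2p'$ and $q\in N^2gp$.

(b) By (a), $C$ contains a ball around $gp$ for each $p\in C$. Minimality gives $\cS_tC=C$ and $\overline{\cS p}=C$ for $p\in C$. Thus the open sets $\{(p,q);\dist(\Phi p,q)<\delta\}$, $\Phi\in\cS$, cover $C\times C$, and finitely many of them suffice. On each of them $gq\in\cS_{\le1}\Phi p$, by (a).
\end{proof}

The system is \emph{irreducible} if it has no invariant subspace other than $\{0\}$ and $\R^d$. It is \emph{completely reducible} if $\R^d$ is a direct sum of invariant subspaces on which it is irreducible. Given an inner product, a matrix $\Phi$ and $a>0$, let $E_a(\Phi)$ be the sum of the eigenspaces of $\Phi^T\Phi$ with eigenvalue greater than $a^2$. The next proposition contains all the structure theory that we use.

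\begin{proposition}\label{propLie}
Let $\Sigma$ be completely reducible. There are an inner product on $\R^d$ and a family $\cX$ of at most $2^d-1$ compact $G$-orbits in Grassmannians such that every nonzero $E_a(\Phi)$, with $\Phi\in G$ and $a>0$, belongs to some $X\in\cX$.
\end{proposition}
\begin{proof}
By complete reducibility $\mathfrak g=\mathfrak s\oplus\mathfrak z$, where $\mathfrak s$ is semisimple and the center $\mathfrak z$ consists of matrices diagonalizable over $\mathbb C$ \cite[Chapter I, \S6.5]{Bou}. Separating the real and imaginary parts of the eigenvalues, write each $W\in\mathfrak z$ as $W_h+W_e$. These real matrices are polynomials in $W$ and depend linearly on $W$. They form spaces $\mathfrak z_h$ and $\mathfrak z_e$.

Let $\mathfrak s=\mathfrak k\oplus\mathfrak p$ be a Cartan decomposition. The compact form $\mathfrak k+i\mathfrak p$ and the abelian algebra $\mathfrak z_e+i\mathfrak z_h$ generate commuting bounded subgroups of ${\rm Gl}(d,\mathbb C)$, so they preserve a common Hermitian product. Its real part is an inner product on $\R^d$ for which $\mathfrak k+\mathfrak z_e$ is skew-symmetric and $\mathfrak p+\mathfrak z_h$ is symmetric.

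We have $G=G_s\exp\mathfrak z$, where $G_s$ is a connected linear semisimple group. It has Iwasawa and Cartan decompositions
$$G_s=K\exp(\mathfrak a)\exp(\mathfrak n)=K\exp(\mathfrak a^+)K,$$
with $K$ compact and $\mathfrak a^+\subset\mathfrak a\subset\mathfrak p$ the closed positive Weyl chamber \cite[Chapters VI and VII]{Kn}. If $\Phi=k_1e^Hk_2e^W$ with $H\in\mathfrak a^+$, then $\Phi^T\Phi=k_2^{-1}e^{2(H+W_h)}k_2$. Hence $E_a(\Phi)=k_2^{-1}V$, where $V$ is the sum of the eigenspaces of $H+W_h$ with eigenvalue greater than $\ln a$.

This $V$ is a sum of joint eigenspaces of the commuting symmetric family $\mathfrak a+\mathfrak z_h$, which leaves at most $2^d-1$ nonzero possibilities. It is preserved by $\mathfrak a$ and $\mathfrak z$. It is also preserved by $\mathfrak n$, since a root vector of a positive root $\alpha$ raises the eigenvalue of $H+W_h$ by $\alpha(H)\ge0$. Therefore $GV=KV$ is compact.
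\end{proof}

\section{Main results}
In Sections \ref{secXi} and \ref{secFlag} the system is completely reducible, and we use the inner product of Proposition \ref{propLie}. In the theorems, a change of inner product affects only the constants.

\subsection{The function $\xi$ on orbits of subspaces}\label{secXi}
For each $X\in\cX$ choose, by Zorn's lemma, a minimal set $C_X\subset X$ as in Lemma \ref{lemJump}(b). Take one $T_0$ that works for all $X$, and put
$$Z_X=\bigcup_{E\in C_X}E.$$
This is a closed cone with $\oo_t(Z_X)=Z_X$. By minimality, $\cS E$ is dense in $Z_X$ for each $E\in C_X$. The one-point orbit $\{\R^d\}$ belongs to $\cX$, so one of these cones is $\R^d$.

\begin{definition}
Let $\sigma(\Phi,E)=\min\{\|\Phi x\|;\ x\in E,\ \|x\|=1\}$. For $X\in\cX$ define
\begin{align*}
\mu_X(t)&=\max\{\sigma(\Phi,E);\ \Phi\in\cS_t,\ E\in gC_X\},\\
\xi(X)&=\sup\{t^{-1}\ln\sigma(\Phi,E);\ t>0,\ \Phi\in\cS_t,\ E\in gC_X,\ \Phi E=E\}.
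\end{align*}
\end{definition}

The last set is nonempty by Lemma \ref{lemJump}(b), and $|\xi(X)|\le L$ by \eqref{L}.

\begin{lemma}\label{lemGrowth}
For $X\in\cX$ we have $\mu_X(t)\le e^{2LT_0}e^{t\xi(X)}$ for all $t\ge0$, and $t^{-1}\ln\mu_X(t)\to\xi(X)$ as $t\to\infty$.
\end{lemma}
\begin{proof}
Let $\Phi$ and $E$ realize $\mu_X(t)$. Since $\Phi E\in C_X$, there is $\Psi\in\cS_\tau$, $\tau\le T_0$, with $\Psi\Phi E=E$. Then
$$e^{-L\tau}\mu_X(t)\le\sigma(\Psi\Phi,E)\le e^{(t+\tau)\xi(X)},$$
which gives the upper bound. Conversely, suppose $\Phi\in\cS_s$, $s>0$, fixes $E\in gC_X$. Applying $\Phi^n$ and then any control gives $\mu_X(t)\ge e^{-Ls}\sigma(\Phi,E)^n$ for $ns\le t\le(n+1)s$. Hence $\liminf t^{-1}\ln\mu_X(t)\ge\xi(X)$.
\end{proof}

The next two lemmas bound $\oo_t(\B)$ from inside and from outside, using the same finitely many functions $\mu_X$.

\begin{lemma}\label{lemInner}
For $X\in\cX$ and $t\ge0$,
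$$gZ_X\cap e^{-LT_0}\mu_X(t)\B\subset\oo_{t+T_0}(\B).$$
\end{lemma}
\begin{proof}
Let $\Phi$ and $E$ realize $\mu_X(t)$, and let $E'\in gC_X$. Choose $\Psi\in\cS_\tau$, $\tau\le T_0$, with $\Psi\Phi E=E'$. Then $\Psi\Phi\B$ contains $E'\cap e^{-L\tau}\mu_X(t)\B$. Finally,
$$\oo_{t+T_0}(\B)\supset\Psi\Phi\,\oo_{T_0-\tau}(\B)\supset e^{-L(T_0-\tau)}\Psi\Phi\B.$$
Taking the union over $E'$ proves the lemma.
\end{proof}

\begin{lemma}\label{lemOuter}
There is $c_0$ such that, for every proper subset $\mathcal I\subset\cX$ and every $t\ge0$,
$$\oo_t(\B)\subset Z_{\mathcal I}+c_0\max_{X\notin\mathcal I}\mu_X(t)\,\B,\qquad\text{where } Z_{\mathcal I}=\{0\}\cup\bigcup_{X\in\mathcal I}Z_X.$$
\end{lemma}
\begin{proof}
Let $E_0\in X\in\cX$, and let $\pi$ be the orthogonal projection onto $E_0$. The analytic function $h\mapsto\det(\pi h|_{E_0})$ on the connected group $G$ equals $1$ at the identity. It therefore does not vanish identically on the nonempty open set $\{h;\ hE_0\in\intr(gC_X)\}$. Thus $\max_{E\in gC_X}\sigma(\pi,E)>0$. This maximum is continuous in $E_0$, so it has a lower bound $\theta>0$ independent of $E_0$ and $X$.

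Now let $\Phi\in\cS_t$, $a=\theta^{-1}\max_{X\notin\mathcal I}\mu_X(t)$ and $E_0=E_a(\Phi)$. If $E_0=\{0\}$, then $\Phi\B\subset a\B$. Otherwise $E_0$ belongs to some $X\in\cX$, and we choose $E\in gC_X$ with $\sigma(\pi,E)\ge\theta$. The spaces $\Phi E_0$ and $\Phi E_0^\perp$ are orthogonal, so for unit vectors $x\in E$,
$$\|\Phi x\|\ge\|\Phi\pi x\|>a\theta.$$
Hence $\mu_X(t)>a\theta$, which forces $X\in\mathcal I$.

Given $y\in\B$, take $x\in E$ with $\pi x=\pi y$. Then $y-x\in E_0^\perp$ and $\|y-x\|\le1+\theta^{-1}$. So $\Phi y$ is within $(1+\theta^{-1})a$ of the point $\Phi x\in Z_X$. We can take $c_0=\theta^{-1}(1+\theta^{-1})$.
\end{proof}

\subsection{The completely reducible case}\label{secFlag}
The function $e^{-t\xi(X)}\mu_X(t)$ is bounded, but it may tend to zero. The natural limit of the rescaled orbits would then be only a cone. To avoid this we renormalize along suitable times. Put
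$$a_X(T)=\sup_{t\ge T}e^{-t\xi(X)}\mu_X(t).$$
This function is positive and nonincreasing. By Lemma \ref{lemGrowth} it is finite and $T^{-1}\ln a_X(T)\to0$.

\begin{lemma}\label{lemTimes}
There is a sequence $T_n\to\infty$ such that, for all $X,Y\in\cX$,
\begin{enumerate}
\item[(a)] $a_X(T_n+n)\ge\frac12a_X(T_n)$ for all $n$;
\item[(b)] with $b_X(n)=e^{T_n\xi(X)}a_X(T_n)$, the ratio $b_X(n)/b_Y(n)$ has a limit in $[0,\infty]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a=\prod_Xa_X$ and fix $n$. If $a(T+n)<\frac12a(T)$ for all $T\ge n$, then $a$ decays exponentially, which is false. So there is $T_n\ge n$ with $a(T_n+n)\ge\frac12a(T_n)$. Since each factor is nonincreasing, (a) follows. Passing to a subsequence preserves (a) and gives (b).
\end{proof}

Call $X$ and $Y$ equivalent when the limit in (b) is finite and positive. List the classes as $\cX_1,\dots,\cX_p$, so that $b_X(n)/b_Y(n)\to\infty$ when the class of $X$ precedes that of $Y$. Since $T_n^{-1}\ln b_X(n)\to\xi(X)$, the function $\xi$ has a constant value $r_j$ on $\cX_j$, and $r_1\ge\dots\ge r_p$. Define
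\begin{equation}\label{defZ}
Z_0=\{0\},\qquad Z_j=Z_{j-1}\cup\bigcup_{X\in\cX_j}Z_X.
\end{equation}
Then $Z_p=\R^d$ and $\oo_t(Z_j)=Z_j$.

\begin{proposition}\label{propConstruction}
For each $j$ there are $\epsilon,c>0$ and a closed star set $D_j$ satisfying \eqref{eigen} with $r=r_j$, such that
$$Z_{j-1}\cup(gZ_j\cap\epsilon\B)\subset D_j\subset Z_j\cap(Z_{j-1}+c\B).$$
\end{proposition}
\begin{proof}
Fix $X\in\cX_j$, write $r=r_j$, and consider the closed $r$-invariant star sets
$$F_n=\frac1{a_X(T_n)}\,\overline{\bigcup_{t\ge T_n}\oo_t^r(\B)}.$$
Let $F$ be the limit of a subsequence. It is again a closed $r$-invariant star set.

If $Y\in\cX_i$ with $i\ge j$, then $\xi(Y)\le r$. So for $t\ge T_n$,
$$\frac{e^{-tr}\mu_Y(t)}{a_X(T_n)}\le\frac{e^{T_n(\xi(Y)-r)}a_Y(T_n)}{a_X(T_n)}=\frac{b_Y(n)}{b_X(n)}.$$
The right side is bounded in $n$, and tends to $0$ if $i>j$. Lemma \ref{lemOuter} with $\mathcal I=\cX_1\cup\dots\cup\cX_{j-1}$ gives $F\subset Z_{j-1}+c\B$ for some $c$. If $j<p$, the same lemma with $\mathcal I=\cX_1\cup\dots\cup\cX_j$ gives $F\subset Z_j$. For $j=p$ this inclusion is trivial.

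For the inner bound let $Y\in\cX_j$, $0\le s\le n$ and $t\ge T_n+n$. Lemma \ref{lemInner} and $|r|\le L$ give
$$\oo_s^r(F_n)\supset\frac{\oo^r_{t+T_0}(\B)}{a_X(T_n)}\supset gZ_Y\cap e^{-2LT_0}\,\frac{e^{-tr}\mu_Y(t)}{a_X(T_n)}\,\B.$$
By Lemma \ref{lemTimes}(a), the supremum of these radii over $t$ is at least $\frac12e^{-2LT_0}b_Y(n)/b_X(n)$. This exceeds some $\epsilon>0$ independent of $n$, $s$ and $Y\in\cX_j$. Passing to the limit, $\oo^r_s(F)\supset gZ_Y\cap\epsilon\B$ for every $s\ge0$.

Set $D_j=Z_{j-1}\cup\bigcap_{s\ge0}\oo_s^r(F)$. Both parts satisfy \eqref{eigen}, the second by Lemma \ref{lemIntersection}. The stated inclusions follow because $gZ_{j-1}\subset Z_{j-1}$.
\end{proof}

We now delete the indices $j$ with $Z_j=Z_{j-1}$ and renumber the others as $1,\dots,l$. For a remaining index this changes none of $Z_{j-1}$, $Z_j$, $r_j$, $D_j$, and \eqref{defZ} still holds. Let $n_j$ be the largest dimension of a subspace contained in $Z_j$, so that $0=n_0\le n_1\le\dots\le n_l=d$. Define
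$$R_k=r_j\qquad\text{for }n_{j-1}<k\le n_j.$$

\begin{theorem}\label{thmFlag}
Let $\Sigma$ be completely reducible. There are closed invariant cones $\{0\}=Z_0\subsetneq\dots\subsetneq Z_l=\R^d$ with $l\le2^d-1$, eigensets $D_1,\dots,D_l$ with eigenvalues $r_1\ge\dots\ge r_l$, and a constant $c$, with the following properties.
\begin{enumerate}
\item[(a)] $Z_{j-1}\subset D_j\subset Z_{j-1}+c\B$ and $\overline{\R D_j}=Z_j$.
\item[(b)] $\oo_t(\B)\subset Z_{j-1}+ce^{tr_j}\B$ for all $t\ge0$.
\item[(c)] Put $r_0=\infty$ and $r_{l+1}=-\infty$. If $0\le j\le l$ and $r_{j+1}<r<r_j$, then $e^{-tr}\oo_t(\B)\to Z_j$ as $t\to\infty$.
\item[(d)] If $n_{j-1}<k\le n_j$, then $D_j$ has order $k$, and
$$w_k(\oo_t(\B))\le ce^{tR_k},\qquad\lim_{t\to\infty}\frac1t\ln w_k(\oo_t(\B))=R_k.$$
\end{enumerate}
\end{theorem}
\begin{proof}
We use the objects constructed above. The invariant cone $Z_j'=\cS gZ_j$ is dense in $Z_j$, by minimality of the sets $C_X$.

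(a) The cone $\R D_j\subset Z_j$ is invariant and contains $gZ_j$, so it is dense in $Z_j$. The inclusions are in Proposition \ref{propConstruction}. If $D_j$ were a cone it would lie in $Z_{j-1}\ne Z_j$. So $D_j$ is an eigenset.

(b) Apply Lemma \ref{lemOuter}, with $\mathcal I$ the union of all the original classes preceding $\cX_j$, and then Lemma \ref{lemGrowth}.

(c) The cone $Z_j$ is a finite union of cones $Z_X$ with $\xi(X)\ge r_j$. So Lemmas \ref{lemGrowth} and \ref{lemInner} show that, for each $r<r_j$,
\begin{equation}\label{lower1}
gZ_j\cap e^{tr}\B\subset\oo_t(\B)\quad\text{for all large }t.
\end{equation}
Using this with a slightly larger $r$, and applying a fixed element of $\cS$, we get
\begin{equation}\label{lower2}
x\in Z_j',\ r<r_j\quad\Longrightarrow\quad e^{tr}x\in\oo_t(\B)\text{ for all large }t.
\end{equation}
Thus every point of $Z_j$ is approached by $e^{-tr}\oo_t(\B)$. If $j<l$ and $r>r_{j+1}$, part (b) for $j+1$ shows that these sets have no limit point outside $Z_j$.

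(d) The cone $gZ_j$ contains a $k$-plane and $Z_{j-1}$ contains none. The assertions follow from Proposition \ref{propConstruction}, \eqref{finitewidth}, (b) and \eqref{lower1}.
\end{proof}

By (c), the set $\{r_1,\dots,r_l\}$ consists exactly of the values of $r$ across which the limit of $e^{-tr}\oo_t(\B)$ changes. In particular it depends only on $\Sigma$. By (d), so do $R_1,\dots,R_d$.

\subsection{The accessible case}\label{secAcc}
Throughout this subsection, up to Corollary \ref{corDecay}, $\widehat\Sigma$ is accessible: its positive and negative orbits have nonempty interior. Then all the orbits of $G$ in the projective space $\PP=\PP(\R^d)$ are open, so $G$ is transitive on $\PP$. This is the only consequence of accessibility that we use. It implies that $\Sigma$ is irreducible, so Theorem \ref{thmFlag} applies. It also implies that, for subspaces $E$ and $F$,
\begin{equation}\label{transversal}
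\dim E+\dim F\le d\ \Longrightarrow\ hE\cap F=\{0\}\text{ for a dense set of }h\in G.
\end{equation}
Indeed, if $E$ and $F$ are nonzero, the action map $G\times\PP(E)\to\PP$ is a submersion. The preimage of $\PP(F)$ has dimension less than $\dim G$, so it projects to a null set in $G$.

We measure distances in $\PP$ by the sine of the angle, denote a line by any of its nonzero vectors, and take $\delta$ from Lemma \ref{lemJump}(a) for $X=\PP$.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the moduli of the eigenvalues of $g$. Let $V_k^+$ and $V_k^-$ be the sums of the real generalized eigenspaces of $g$ with modulus at least $\lambda_k$ and at most $\lambda_k$, respectively. Then $\dim V_k^+\ge k$ and $\dim V_k^-\ge d-k+1$. Fix a unit vector $x_k\in V_k^+\cap V_k^-$. The next lemma is a form of the ordering of control sets in \cite[Chapter 7]{CK}, for which we give a direct proof.

\begin{lemma}\label{lemSteer}
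Let $\Omega_k$ be the open set of nonzero vectors whose line is at distance less than $\delta$ from $\PP(V_k^-)$. There is $T_1$ such that any line meeting $\Omega_k$ is mapped to any given line of $V_k^+$ by some element of $\cS_{\le T_1}$.
\end{lemma}
\begin{proof}
By Lemma \ref{lemJump}(a), a line meeting $\Omega_k$ can be steered into $V_k^-$ in time at most $1$. So we start from a unit vector $x\in V_k^-$, and aim at a unit vector $y\in V_k^+$. Put $h=g/\lambda_k$ and $\eta=\delta^2/2$. Choose an integer $N\ge2$ such that
$$e^{-\eta N/2}\|h^N|_{V_k^-}\|<\delta/2,\qquad e^{-\eta N/2}\|h^{-N}|_{V_k^+}\|<\delta/2.$$
Let $p_n=h^nx$ and $q_n=h^{n-N}y$. If $\dist(p_n,q_n)<\delta$ for some $1\le n\le N$, Lemma \ref{lemJump}(a) lets us follow the lines $p_0,\dots,p_{n-1},q_n,\dots,q_N$.

Otherwise put $z_n=p_n+e^{\eta(n-N/2)}q_n$. For $1\le n\le N$ we have $\|z_n\|\ge\delta e^{\eta(n-N/2)}\|q_n\|$, and so
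$$\|z_n-hz_{n-1}\|=(1-e^{-\eta})e^{\eta(n-N/2)}\|q_n\|\le\frac\delta2\|z_n\|.$$
Thus $\dist(z_n,gz_{n-1})\le\delta/2$. By the choice of $N$, also $\dist(x,z_0)<\delta/2$ and $\dist(y,z_N)<\delta/2$. Lemma \ref{lemJump}(a) now lets us follow the lines $x,z_1,\dots,z_{N-1},y$. We can take $T_1=N+1$.
\end{proof}

For a star set $F$ and $x\ne0$, let $\rho(F,x)=\sup\{a\ge0;\ ax\in F\}$. The following inequalities are of Harnack type.

\begin{lemma}\label{lemHarnack}
Let $F$ be an $r$-invariant star set with $\rho=\rho(F,x_k)<\infty$, and put $c_1=e^{(L+|r|)T_1}$. Then $\overline F\cap\Omega_k\subset c_1\rho\B$ and
$$\rho/c_1\le w_k(\overline F)\le w^k(\overline F)\le c_1\rho.$$
\end{lemma}
\begin{proof}
Steering $y\in F\cap\Omega_k$ to the line of $x_k$ gives $\rho\ge\|y\|/c_1$. This bound passes to $\overline F$ because $\Omega_k$ is open, and it implies the bound on $w^k$. If $ax_k\in F$ with $a>0$, steering $x_k$ to every line of $V_k^+$ gives $V_k^+\cap(a/c_1)\B\subset F$.
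\end{proof}

\begin{proposition}\label{propCones}
The set $P_k=\overline{\cS\R x_k}$ is the smallest closed invariant cone containing a $k$-plane. If $X\in\cX$ consists of $k$-planes, then $Z_X=P_k$.
\end{proposition}
\begin{proof}
By Lemma \ref{lemSteer}, $P_k\supset V_k^+$. Every $k$-plane contains a line of $V_k^-$, and this line can be steered to $\R x_k$. This proves the first assertion, and also that $Z_X\supset P_k$.

Let $F$ be the sum of the generalized eigenspaces of $g$ with modulus less than $\lambda_k$, so that $\dim F\le d-k$. Since $C_X$ has nonempty interior, \eqref{transversal} provides $E\in C_X$ with $E\cap F=\{0\}$. Then $E$ is the graph of a linear map from a subspace of $V_k^+$ to $F$. As $\|g^n|_F\|\,\|g^{-n}|_{V_k^+}\|\to0$, any limit point $E'\in C_X$ of $g^nE$ is contained in $V_k^+$. Therefore $Z_X=\overline{\cS E'}\subset P_k$.
\end{proof}

In particular $P_1\subset\dots\subset P_d$, and the cones $Z_X$ are totally ordered by inclusion. By \eqref{defZ}, each $Z_j$ with $j\ge1$ is then equal to a single $Z_X$ with $\xi(X)=r_j$. We also note that the lines contained in a closed $r$-invariant star set $D$ form, together with $0$, a closed invariant cone. Hence, for such a set,
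\begin{equation}\label{containsP}
w_k(D)=\infty\iff P_k\subset D.
\end{equation}

\begin{lemma}\label{lemLeast}
If $D$ is a closed $r$-invariant star set with $0<w_k(D)<\infty$, then $r\ge R_k$.
\end{lemma}
\begin{proof}
Let $n_{j-1}<k\le n_j$, and write $Z_j=Z_X$, where $\xi(X)=R_k$ and $X$ consists of $p$-planes. Put $q=\min(p,k)$. Since $P_p=Z_j\supset P_k$, we have $P_q=P_k$.

Suppose $r<R_k$. By the definition of $\xi(X)$, there are $t>0$ and $\Phi\in\cS_t$ such that $\Psi=e^{-tr}\Phi$ has at least $p$ eigenvalues of modulus greater than $1$. Let $F$ be the sum of its other generalized eigenspaces, so that $\dim F\le d-q$.

The set $D$ contains a disc centered at $0$ in some $q$-plane $E$. By \eqref{transversal} there is $h\in\intr\cS_{\le1}$ with $hE\cap F=\{0\}$, and $D$ also contains a disc centered at $0$ in $hE$. Now $\Psi D\subset D$ and $\sigma(\Psi^n,hE)\to\infty$, so $w_q(D)=\infty$. By \eqref{containsP}, $w_k(D)=\infty$, a contradiction.
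\end{proof}

For a nonzero vector $x$, the number $\xi(x)$ of \cite{Vi} is the supremum of the $\alpha$ such that $e^{t\alpha}x\in\oo_t(x)$ for some $t>0$. Let $\nu$ be the largest dimension of a subspace contained in $P_1$, the smallest nonzero closed invariant cone.

\begin{theorem}\label{thmAccessible}
Let $\widehat\Sigma$ be accessible, and let $Z_j$, $r_j$, $n_j$, $R_k$ be as above.
\begin{enumerate}
\item[(a)] For $j\ge1$, $Z_j$ is the smallest closed invariant cone containing an $n_j$-plane. Moreover $0=n_0<n_1<\dots<n_l=d$, so $l\le d$.
\item[(b)] For $k=1,\dots,d$,
$$R_k=\lim_{t\to\infty}\frac1t\ln w_k(\oo_t(\B))=\lim_{t\to\infty}\frac1t\ln w^k(\oo_t(\B))=\xi(x_k).$$
\item[(c)] The set of eigenvalues of the eigensets of order $k$ is $\{R_k\}$ if $k\le\nu$, and $[R_k,\infty)$ if $k>\nu$.
\item[(d)] The boundaries $\partial Z_j$ have Lebesgue measure zero, and for $x\in(\intr Z_j)\setminus Z_{j-1}$,
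$$\lim_{t\to\infty}\frac1t\ln\rho(\oo_t(\B),x)=r_j.$$
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We know that $Z_j=P_p$ for some $p$. Then $p\le n_j$ and $P_{n_j}\subset Z_j$, so $Z_j=P_{n_j}$. Since the cones are distinct, so are the $n_j$.

(b) Let $n_{j-1}<k\le n_j$. If $Z_{j-1}$ contained a line of $V_k^-$, it would contain $V_k^+$, by Lemma \ref{lemSteer}. So $Z_{j-1}\cap V_k^-=\{0\}$, and $\dist(x,Z_{j-1})/\|x\|$ has a positive lower bound on $V_k^-\setminus\{0\}$. Theorem \ref{thmFlag}(b) then gives a constant $c'$ with
\begin{equation}\label{slice}
\oo_t(\B)\cap V_k^-\subset c'e^{tR_k}\B\qquad(t\ge0).
\end{equation}
Together with $w_k\le w^k$ and Theorem \ref{thmFlag}(d), this proves the two limits. Repeating a trajectory from $x_k$ to a multiple of itself, we also get $\xi(x_k)\le R_k$ from \eqref{slice}.

A short trajectory from $x_k$ stays in $\Omega_k$ and can be steered back to $\R x_k$. Running a return twice removes a negative sign. It follows that $r=\xi(x_k)$ is finite, and that the $r$-invariant star set $F=\bigcup_{t\ge0}\oo_t^r([-1,1]x_k)$ has $\rho(F,x_k)=1$. By Lemma \ref{lemHarnack}, $0<w_k(\overline F)<\infty$. Lemma \ref{lemLeast} gives $r\ge R_k$.

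(c) By Theorem \ref{thmFlag}(d) and Lemma \ref{lemLeast}, $R_k$ is the least eigenvalue of order $k$.

Suppose $k\le\nu$, so that $P_1=P_k$. By \eqref{containsP}, an eigenset $D$ of order $k$ has $w_1(D)<\infty$, so it lies in some ball $a\B$. Its eigenvalue $r$ satisfies $e^{tr}w_k(D)\le a\,w_k(\oo_t(\B))$ for all $t$, whence $r\le R_k$.

Suppose $k>\nu$, and let $r\ge R_k$. We imitate the construction of Martin kernels in potential theory. The set $W\subset\PP$ of the lines that can be steered to $\R x_k$ is nonempty. It is open, since these are exactly the lines that can be steered into $\Omega_k$. It contains no line of $P_1$, since $P_1\ne P_k$. As $\PP$ is connected, there are lines $\R y_n\in W$ converging to a line outside $W$. By compactness of the sets $\cS_{\le T}$, the least time $\tau_n$ needed to steer $\R y_n$ to $\R x_k$ tends to infinity. Put
$$F_n=\bigcup_{t\ge0}\oo_t^r([-1,1]y_n).$$
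The number $\rho(F_n,x_k)$ is positive, and it is finite by \eqref{slice}. Rescale $y_n$ so that it equals $1$. Then $x_k/2\in\oo_s^r(F_n)$ for $s\le\tau_n$, and $\overline{F_n}\cap\Omega_k\subset c_1\B$ by Lemma \ref{lemHarnack}.

Let $F$ be the limit of a subsequence of $\overline{F_n}$, and let $D=\bigcap_{s\ge0}\oo_s^r(F)$. By Lemma \ref{lemIntersection}, $D$ satisfies \eqref{eigen}. It contains $x_k/2$, and $D\cap\Omega_k\subset c_1\B$. So $\frac12\le\rho(D,x_k)\le c_1$, and $D$ is an eigenset of order $k$ by Lemma \ref{lemHarnack}.

(d) For $x\notin Z_{j-1}$, Theorem \ref{thmFlag}(b) gives $\rho(\oo_t(\B),x)\le ce^{tr_j}/\dist(x,Z_{j-1})$. If also $x\in\intr Z_j$, then for small $\epsilon$ the lines $h^{-1}\R x$, $h\in\intr\cS_{\le\epsilon}$, form a nonempty open set of lines of $Z_j$. One of them lies in the dense invariant cone $Z_j'$. Hence $x\in Z_j'$, and \eqref{lower2} gives the matching lower bound.

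Finally, let $\Gamma\subset\PP$ be the boundary of the set of lines of $Z_j$. Given $N$, take $h\in\intr\cS_{\le1/N}$. It maps that set of lines into its interior, so $\Gamma,h\Gamma,\dots,h^N\Gamma$ are pairwise disjoint. These powers of $h$ lie in the compact set $\cS_{\le1}$, so they distort volume in $\PP$ by a factor bounded independently of $N$. Letting $N\to\infty$ shows that $\Gamma$ is a null set.
\end{proof}

By (c) with $k=1$, $R_1$ is the eigenvalue found in \cite{Vi}. Reversing time turns the lower eigenvalues into statements about stabilization.

\begin{corollary}\label{corDecay}
\begin{enumerate}
\item[(a)] If $\Sigma$ is completely reducible, the limit
$$\gamma=\lim_{t\to\infty}\frac1t\ln\max_{\|x\|=1}\min_u\|\varphi(t,x,u)\|$$
exists. There is a lower semicontinuous function $v:\R^d\to[0,\infty)$, not identically zero, with $v(ax)=|a|v(x)$ and
$$\min_uv(\varphi(t,x,u))=e^{t\gamma}v(x)\qquad(x\in\R^d,\ t\ge0).$$
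\item[(b)] If $\widehat\Sigma$ is accessible, then for all $x$ outside a closed null set the limit $\lim_{t\to\infty}t^{-1}\ln\min_u\|\varphi(t,x,u)\|$ exists. On the complement of that set it is locally constant and takes at most $d$ values.
\end{enumerate}
\end{corollary}
\begin{proof}
The system $\dot x=-M(u)x$ has the same group $G$, and its matrices at time $t$ form the set $\cS_t^{-1}$. Moreover,
$$\min_u\|\varphi(t,x,u)\|=1/\rho(\cS_t^{-1}\B,x).$$
Part (b) is therefore Theorem \ref{thmAccessible}(a,d) for the reversed system. For (a), Theorem \ref{thmFlag}(d) with $k=d$ gives the limit, and an eigenset $D$ of order $d$ with $\cS_t^{-1}D=e^{-t\gamma}D$. Take $v(x)=\inf\{a>0;\ x\in aD\}$. The two sides of the required identity are homogeneous functions of $x$, and their unit sublevel sets are $\cS_t^{-1}D$ and $e^{-t\gamma}D$.
\end{proof}

\subsection{The general case}\label{secGeneral}
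We now drop both accessibility and complete reducibility.

\begin{theorem}\label{thmGeneral}
Every system \eqref{system}, with $U$ nonempty, compact and convex, has an eigenset of order $k$ for each $k=1,\dots,d$.
\end{theorem}
\begin{proof}
In a maximal chain of invariant subspaces, take consecutive terms $V'\subset V$ with $\dim V'<k\le\dim V$. The induced system on $V/V'$ is irreducible. By Theorem \ref{thmFlag} it has an eigenset $D'$ of order $k'=k-\dim V'$. Let $D\subset V$ be the preimage of $D'$, which is a closed star set. Every $\Phi\in\cS$ maps $V$ onto $V$ and $V'$ onto $V'$, so $D$ satisfies \eqref{eigen} with the eigenvalue of $D'$.

The preimage of a $k'$-dimensional disc in $D'$ contains a $k$-dimensional disc. A $k$-plane in $D$ would project onto a subspace of $D'$ of dimension at least $k'$, which is impossible. So $0<w_k(D)<\infty$.
\end{proof}

When $U$ is a single point $u$, the $d$ eigenvalues produced by this proof are the real parts of the eigenvalues of $M(u)$, with their algebraic multiplicities.

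Our first example has an explicit unbounded eigenset. It also shows that the upper bound in Theorem \ref{thmFlag}(d) need not have a matching lower bound with a constant factor, even for accessible systems.

\begin{example}
Let $U=[0,1]$ and
$$M(u)=\begin{pmatrix}0&u\\1-u&0\end{pmatrix}.$$
These matrices generate $\mathfrak{sl}(2,\R)$, so $\widehat\Sigma$ is accessible. Their symmetric part is always $M(1/2)$, and hence $R_1=1/2$.

The cone $Z=\{x_1x_2\ge0\}$ is invariant, and each of its lines is fixed by some constant control. So $\oo_t(Z)=Z$. In the other two quadrants put $p=|x_1|$ and $q=|x_2|$. In reversed time these satisfy $\dot p=uq$ and $\dot q=(1-u)p$. Thus neither can decrease, and either one can be held constant. It follows that
$$D=Z\cup\{x;\ \min(|x_1|,|x_2|)\le1\}$$
is an eigenset of order $2$ with eigenvalue $0$.

Each $\Phi\in\cS_t$ has determinant $1$ and nonnegative entries with sum at least $2+t$. Hence $\|\Phi^{-1}x\|\ge(2+t)/2$ for $x=(1,-1)/\sqrt2$. Using the control $u=1$ for the lower bound, we get
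$$\frac1{1+t}\le w_2(\oo_t(\B))\le\frac2{2+t}.$$
So $R_2=0$, but $e^{-tR_2}w_2(\oo_t(\B))\to0$.
\end{example}

The bound $2^d-1$ in Theorem \ref{thmFlag} is sharp.

\begin{example}
Let $U=\{u\in\R^d;\ u_i\ge0,\ \sum u_i=1\}$ and $\dot x_i=2^{1-i}u_ix_i$. This system is completely reducible, and
$$\oo_t([-1,1]^d)=\Big\{x;\ \sum_{i=1}^d2^{i-1}\ln\max(1,|x_i|)\le t\Big\}.$$
For nonempty $I\subset\{1,\dots,d\}$ put $s_I=\sum_{i\in I}2^{i-1}$. If $r>0$ is different from every $1/s_I$, a vector with support $I$ belongs to $\lim e^{-tr}\oo_t(\B)$ exactly when $rs_I<1$. The numbers $s_I$ run through $1,\dots,2^d-1$. Therefore $l=2^d-1$ and $r_j=1/j$.
\end{example}

Without complete reducibility, no finite flag need describe the orbits.

\begin{example}
In $\R^5$, with $u_0,u_1,u_2\ge0$ and $u_0+u_1+u_2=1$, consider
$$\dot w=(u_0-u_1)w,\quad\dot y=w,\quad\dot z_1=u_1y,\quad\dot z_2=u_2y,\quad\dot v=u_1v.$$
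Let $Z(r)$ be the set of limits of sequences $p_n\in e^{-t_nr}\oo_{t_n}(\B)$ with $t_n\to\infty$. For $0<\kappa<1$ let $q_\kappa=(0,0,1,\kappa,1)$. We claim that
$$q_\kappa\in Z(r)\ \text{ if }r<\frac1{2+\kappa},\qquad q_\kappa\notin Z(r)\ \text{ if }r>\frac1{2+\kappa}.$$
It follows that the sets $Z(r)$, $\frac13<r<\frac12$, are pairwise distinct.

For the first assertion start at $(\frac1{2\tau},\frac1{2\tau},0,0,1)$. Use $u_0=1$ for time $\tau$, then $u_1=1$ for time $\tau$, and then $u_2=1$ for time $\kappa\tau$. After the first arc $w=y=e^\tau/(2\tau)$. At time $s$ into the second arc $y=(2-e^{-s})e^\tau/(2\tau)$, and on the third arc $y=e^\tau/\tau+O(1)$. So the endpoint, at time $t=(2+\kappa)\tau$, is $e^\tau(q_\kappa+o(1))$. It remains to multiply the initial state by $e^{tr-\tau}$, which tends to $0$.

For the second assertion let $r>0$, and take a sequence of trajectories on $[0,t]$ with $t\to\infty$, $\|x(0)\|\le e^{-tr}$ and $x(t)\to q_\kappa$. Write $I_i(s)=\int_0^su_i$. There is a last time $s\le t$ with $|w(s)|\ge t^{-3}$, since otherwise $z_1(t)\to0$. The equations for $v$ and $w$ give
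$$I_1(t)\ge rt-o(t),\qquad I_0(s)-I_1(s)\ge rt-o(t).$$
The function $y$ is monotone, because $w$ does not change sign. Since $z_1(t)\to1$, we have $y(t)>0$ for large $t$. Thus $-e^{-tr}\le y\le y(t)+e^{-tr}$ on $[0,t]$, while $y\ge y(t)-t^{-2}$ on $[s,t]$. Integrating the equations for $z_1$ and $z_2$,
$$y(t)\,(I_1(t)-I_1(s))\le1+o(1),\qquad y(t)\,I_2(t)\ge\kappa-o(1).$$
Hence $I_2(t)\ge\kappa(I_1(t)-I_1(s))-o(t)$, and
\begin{align*}
t&\ge I_0(s)+I_1(t)+I_2(t)\\
&\ge rt+(1-\kappa)I_1(s)+(1+\kappa)I_1(t)-o(t)\ \ge\ (2+\kappa)rt-o(t).
\end{align*}
So $r\le1/(2+\kappa)$, which proves the claim.
\end{example}

\end{document}
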